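\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\title{The value of a stochastic differential switching game\\ without the no free loop condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that a zero-sum stochastic differential switching game in infinite horizon has a value in mixed strategies, as the time between decisions tends to zero, for all constant switching costs satisfying the triangle inequality. No condition on loops, no Isaacs condition and no nondegeneracy are required. In this generality the Isaacs system with bilateral obstacles can have a continuum of viscosity solutions. We introduce an effective system, prove a comparison principle for it, and show that the value is its unique solution. When the triangle inequalities are strict, we also identify the two Elliott--Kalton values with the smallest and the largest solution of the Isaacs system. An explicit example shows that the three values can be distinct.
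\end{abstract}

\noindent{\bf AMS subject classifications}: 49N70, 49L25, 91A15, 93E20.

\noindent{\bf Keywords}: switching game, mixed strategies, free loop, quasi-variational inequality, viscosity solution.

\section{Introduction}

Since the work of Isaacs \cite{I}, a basic question about a zero-sum differential game has been whether it has a value. Fleming \cite{F} approached it by letting the players move simultaneously, with randomization, on a time grid whose step tends to zero. Elliott and Kalton \cite{EK} used nonanticipative strategies in continuous time, and Fleming and Souganidis \cite{FS} developed that approach for diffusions. For stochastic differential games without switching costs, Buckdahn, Li and Quincampoix \cite{BLQ} showed that randomization on a grid produces a value even when the Isaacs condition fails; see also Sorin \cite{So}.

Here players I and II choose piecewise constant processes $\xi$ and $\eta$ with values in finite sets $\mathcal I$ and $\mathcal J$. The state follows
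\begin{equation}\label{sde}
dX_t=b^{\xi_t\eta_t}(X_t)\,dt+\sigma^{\xi_t\eta_t}(X_t)\,dW_t,\qquad X_0=x,\quad(\xi_{0-},\eta_{0-})=(i,j).
\end{equation}
Player I maximizes, and player II minimizes,
\begin{equation}\label{pay}
J^{ij}(x,\xi,\eta)=\E\Big[\int_0^\infty e^{-rt}f^{\xi_t\eta_t}(X_t)\,dt+\sum_{t\ge0}e^{-rt}\big(\chi(\eta_{t-},\eta_t)-C(\xi_{t-},\xi_t)\big)\Big].
\end{equation}
With $\A^{ij}$ the generator in regime $(i,j)$, the Isaacs systems of the game are
\begin{align}
\max\big\{\min\big[rV^{ij}-\A^{ij}V^{ij}-f^{ij};\,V^{ij}-M^{ij}[V]\big];\,V^{ij}-N^{ij}[V]\big\}&=0,\label{Q1}\\
\min\big\{\max\big[rV^{ij}-\A^{ij}V^{ij}-f^{ij};\,V^{ij}-N^{ij}[V]\big];\,V^{ij}-M^{ij}[V]\big\}&=0,\label{Q2}
\end{align}
where $M^{ij}[V]=\max_{k\ne i}\{V^{kj}-C(i,k)\}$ and $N^{ij}[V]=\min_{l\ne j}\{V^{il}+\chi(j,l)\}$.

Such games and systems were studied by Yong \cite{Y}, Ishii and Koike \cite{IK}, and Tang and Hou \cite{TH}. The closest work is that of El Asri and Mazid \cite{EM}. Their main theorem states that the game \eqref{sde}--\eqref{pay} has an Elliott--Kalton value, which is the unique viscosity solution of \eqref{Q1} and \eqref{Q2}. They assume Lipschitz data, a large discount rate, strict triangle inequalities for the costs, and the \emph{no free loop condition}: the costs of the two players never cancel along a loop of regimes. In finite horizon, with variable costs, uniqueness is treated in \cite{DHM,DHMZ} and the value in \cite{HMM}. Hamad\`ene and Mu \cite{HM} consider modes shared by the players. These four papers also exclude free loops. Explicit solutions with three regimes are given in \cite{EP}.

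This restriction matters. If $C=\chi$, the loop $(1,1),(2,1),(2,2),(1,2),(1,1)$ is free. The same loop is free in all four numerical examples of \cite{EM}. The condition cannot simply be deleted, since both uniqueness and the existence of an Elliott--Kalton value can then fail (Section 7).

Our aim is a value theorem and a uniqueness theorem with no condition on loops. We obtain the following.
\begin{enumerate}
\item \emph{Main result (Theorems \ref{comp} and \ref{main}).} Let the costs satisfy only the non-strict triangle inequalities. The values in mixed strategies of the games with decision times $0,h,2h,\dots$ converge locally uniformly as $h\to0$. The limit solves \eqref{Q1} and \eqref{Q2}, and it is the unique viscosity solution of an effective system. The upper and lower values in pure strategies also converge and have analogous characterizations. The reward need not be Lipschitz, and every $r>0$ is allowed if it is bounded.
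\item \emph{The game of \cite{EM} (Corollary \ref{extr} and Theorem \ref{verif}).} Under strict triangle inequalities, the two pure limits are the extremal solutions of the Isaacs systems, and they equal the two Elliott--Kalton values. Almost optimal strategies are constructed without assuming smoothness.
\item \emph{Equality of the values (Corollary \ref{isaacs}).} All these values agree under an inequality on the data along free loops. This recovers the value and uniqueness theorem of \cite{EM} and covers the examples of that paper.
\end{enumerate}
We treat constant costs, as in \cite{EM}, and uniform grids. We do not obtain a rate of convergence.

The difficulty is that the players can run around a free loop at a frequency of order $1/h$. Each of them then pays an amount of order $1/h$, and the payments cancel. This fast motion is a finite stochastic game. It need not be ergodic, and its rules depend discontinuously on the unknown $V(x)$. Its limit value is our effective Hamiltonian. The proofs use Shapley operators \cite{Sh}, the half-relaxed limits of Barles and Souganidis \cite{BS}, the perturbed test functions of Evans \cite{E}, and Jensen's regularization method \cite{CIL}. The new steps are the construction of correctors without ergodicity and a comparison principle for the resulting discontinuous system.

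Section 2 contains the assumptions and the notions of solution. Section 3 defines the games and constructs the effective Hamiltonian. Section 4 passes to the limit in the viscosity sense, and Section 5 proves uniqueness and the existence of the value. Section 6 gives the verification theorem, and Section 7 contains examples.

\section{Assumptions and problem formulation}

The sets $\mathcal I,\mathcal J$ have at least two elements each, and $r>0$. A \emph{regime} is an element $s=(i,j)$ of $S=\mathcal I\times\mathcal J$. On $\R^S$ we use the supremum norm and the componentwise order, and we identify numbers with constant vectors. Put $\jp{x}=(1+|x|^2)^{1/2}$ and $\A^s\varphi=b^s\cdot D\varphi+\frac12\tr[\sigma^s(\sigma^s)^*D^2\varphi]$. The following three assumptions are always in force.

\medskip
\noindent{\bf[H1]} The maps $b^s:\R^m\to\R^m$ and $\sigma^s:\R^m\to\R^{m\times d}$ are Lipschitz, with constant $L$.

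\medskip
\noindent{\bf[H2]} The functions $f^s$ are continuous, and for some $p\ge0$,
\[
\sup_{x,s}\frac{|f^s(x)|}{\jp{x}^p}<\infty,\qquad\sup_{x,s}\frac{\A^s\jp{x}^p}{\jp{x}^p}<r .
\]

\noindent{\bf[H3]} The costs are real constants with $C(i,i)=\chi(j,j)=0$ and
\[
C(i,k')\le C(i,k)+C(k,k'),\qquad\chi(j,l')\le\chi(j,l)+\chi(l,l').
\]

By [H1], $\jp{x}^{-p}\A^s\jp{x}^p$ is a quadratic polynomial in $p$ with bounded coefficients and no constant term. Thus [H2] holds for every $r>0$ if $f$ is continuous and bounded, and for large $r$ if $f$ is continuous with polynomial growth. For the same reason we can fix $p'>p$ and $\rho\in[0,r)$ such that
\begin{equation}\label{lyap}
\A^s\jp{x}^p\le\rho\jp{x}^p,\qquad\A^s\jp{x}^{p'}\le\rho\jp{x}^{p'}.
\end{equation}
Let $\mathcal G$ be the space of Borel maps $u:\R^m\to\R^S$ with $\|u\|=\sup_x|u(x)|/\jp{x}^p<\infty$, and let $\mathcal C$ be its subspace of continuous maps.

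The next two conditions are required in \cite{EM}. Our main theorem uses neither.

\medskip
\noindent{\bf[H4]} The inequalities in [H3] are strict when $k\notin\{i,k'\}$, respectively $l\notin\{j,l'\}$. We then write $\kappa>0$ for the smallest gap in these strict inequalities.

\medskip
\noindent{\bf[H5]} If $(i_n,j_n)_{1\le n\le N}$, $N\ge2$, is a cycle of distinct regimes in which one coordinate changes at each step, then $\sum_n\chi(j_n,j_{n+1})\ne\sum_nC(i_n,i_{n+1})$.

\medskip
A \emph{switch} of player I is a pair $(i,j)\to(k,j)$ with $k\ne i$. Its \emph{slack} at $w\in\R^S$ is $w^{ij}-w^{kj}+C(i,k)$. A switch of player II is a pair $(i,j)\to(i,l)$ with $l\ne j$, and its slack is $w^{il}+\chi(j,l)-w^{ij}$. Let $K$ be the closed convex polyhedron on which all slacks are nonnegative. It is invariant under addition of constants. It is also stable under componentwise suprema and infima, when these are finite, because each constraint has the form $w^s\le w^{s'}+\text{const}$.

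A switch is \emph{tight} for $w\in K$ if its slack is zero. The \emph{clusters} of $w$ are the connected components of the graph on $S$ formed by the tight switches, orientation being ignored. We set
\[
A^{ij}(w)=\{k:w^{kj}-C(i,k)=w^{ij}\}\ni i,\qquad B^{ij}(w)=\{l:w^{il}+\chi(j,l)=w^{ij}\}\ni j .
\]

For $w\in\R^S$, $q\in\R^m$ and a symmetric matrix $Y$, define $F(x,w,q,Y)\in\R^S$ by
\[
F^s(x,w,q,Y)=b^s(x)\cdot q+\tfrac12\tr[\sigma^s(\sigma^s)^*(x)Y]+f^s(x)-rw^s .
\]
The second order superjets and subjets are denoted by $J^{2,+}$ and $J^{2,-}$, as in \cite{CIL}.

\begin{defi}
A continuous map $u$ is a viscosity solution of \eqref{Q1}, or of \eqref{Q2}, if for all $s$ and $x$ the left-hand side, with $-F^s(x,u(x),q,Y)$ in place of the differential expression, is $\le0$ for $(q,Y)\in J^{2,+}u^s(x)$ and $\ge0$ for $(q,Y)\in J^{2,-}u^s(x)$.
\end{defi}

If $u$ takes values in $K$, each of the two systems is equivalent to the pair of conditions
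\begin{align}
u^s(x)>M^s[u](x),\ (q,Y)\in J^{2,+}u^s(x)\quad&\Longrightarrow\quad F^s(x,u(x),q,Y)\ge0,\label{sub}\\
u^s(x)<N^s[u](x),\ (q,Y)\in J^{2,-}u^s(x)\quad&\Longrightarrow\quad F^s(x,u(x),q,Y)\le0.\label{super}
\end{align}

We turn to the effective systems. Let $\val$ be the value in mixed strategies of a matrix game in which the row player maximizes. For $w\in K$ and $z\in\R^S$, put
\begin{gather*}
\Phi_{w,0}(z)^{ij}=\val\,(z^{kl})_{k\in A^{ij}(w),\,l\in B^{ij}(w)},\\
\Phi_{w,+}(z)^{ij}=\min_{l\in B^{ij}(w)}\ \max_{k\in A^{il}(w)}z^{kl},\qquad
\Phi_{w,-}(z)^{ij}=\max_{k\in A^{ij}(w)}\ \min_{l\in B^{kj}(w)}z^{kl}.
\end{gather*}
\emph{When the index $0$, $+$ or $-$ is omitted, a statement applies to each of the three cases.} The map $\Phi_w$ depends on $w$ only through its tight switches. It is monotone, positively homogeneous and commutes with addition of constants, so it is $1$-Lipschitz. Hence, for $g\in\R^S$ and $0<\lambda<1$, the equation
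\begin{equation}\label{res}
y_\lambda=\Phi_w\big(\lambda g+(1-\lambda)y_\lambda\big)
\end{equation}
has a unique solution, and $|y_\lambda|\le|g|$. It is the discounted value of a game with stage reward $g$ in which each player may only stay or make a tight switch. Proposition \ref{cell} shows that
\[
H(w,g)=\lim_{\lambda\to0}y_\lambda\in\R^S
\]
exists. The effective system is
\begin{equation}\tag{E}
H\Big(V(x),\big(\A^sV^s(x)+f^s(x)-rV^s(x)\big)_{s\in S}\Big)=0,\qquad V(x)\in K .
\end{equation}
Its three versions are denoted by $(\mathrm E_0)$, $(\mathrm E_+)$ and $(\mathrm E_-)$. All components in a cluster are tested together.

\begin{defi}\label{defE}
A map $u:\R^m\to K$ with upper (resp.\ lower) semicontinuous components is a subsolution (resp.\ supersolution) of (E) if the following holds. Let $x\in\R^m$, let $w\in K$ satisfy $u(x)\le w$ (resp.\ $u(x)\ge w$), and let $Q$ be a cluster of $w$ on which $u(x)=w$. If $(q,Y)$ belongs to $J^{2,+}u^s(x)$ (resp.\ $J^{2,-}u^s(x)$) for every $s\in Q$, then
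\[
H^s\big(w,F(x,w,q,Y)\big)\ge0\quad(\text{resp.}\le0)\qquad\text{for every }s\in Q .
\]
A solution is a map with both properties.
\end{defi}

Exchanging the players and changing signs exchanges subsolutions with supersolutions, and the index $+$ with the index $-$. We refer to this as symmetry.

\section{The zero-sum switching game}
\subsection{Setting of the problem}

Let $W$ be the canonical $d$-dimensional Brownian motion, with its completed filtration $(\mathcal F_t)$.

\begin{defi}[The game with step $h$]
Let $0<h\le1$. At each time $nh$, $n\ge0$, the players choose simultaneously the values of $\xi$ and $\eta$ on $[nh,(n+1)h)$. A \emph{mixed strategy} assigns, measurably, a probability on the player's set of modes to the Brownian path up to time $nh$ and the earlier choices of both players. Given this history, the two draws are independent of each other and of the future Brownian increments. A strategy is \emph{pure} if it uses only Dirac masses.

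The upper and lower pure values are $V_{h,+}=\inf_{\rm II}\sup_{\rm I}J$ and $V_{h,-}=\sup_{\rm I}\inf_{\rm II}J$, over pure strategies. If the two corresponding quantities over mixed strategies agree, they are denoted by $V_{h,0}$. The switching game has a \emph{value in mixed strategies} if $V_{h,0}$ exists and converges as $h\to0$.
\end{defi}

The game of \cite{EM} is the following one. We include an integrability requirement, so that \eqref{pay} is well defined.

\begin{defi}[The Elliott--Kalton game]
A \emph{control} of player I is an adapted, right-continuous, piecewise constant process $\xi$ with $\E\sum_{t\ge0}e^{-rt}\ind_{\{\xi_t\ne\xi_{t-}\}}<\infty$. Controls of player II are defined in the same way. A \emph{nonanticipative strategy} $\alpha$ of player I maps controls of II to controls of I so that, for every stopping time $\tau$, $\eta=\eta'$ a.s.\ on $[0,\tau)$ implies $\alpha(\eta)=\alpha(\eta')$ a.s.\ on $[0,\tau)$. With strategies $\beta$ of player II defined likewise, put
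\[
V_{\rm I}^s(x)=\sup_\alpha\inf_\eta J^s(x,\alpha(\eta),\eta),\qquad V_{\rm II}^s(x)=\inf_\beta\sup_\xi J^s(x,\xi,\beta(\xi)).
\]
\end{defi}

\subsection{Preliminary results}

For $w\in\R^S$ consider the matrices $G^{ij}(w)=\big(w^{kl}-C(i,k)+\chi(j,l)\big)_{k\in\mathcal I,\,l\in\mathcal J}$ and the operators
\[
\Psi_0(w)^s=\val G^s(w),\qquad\Psi_+(w)^s=\min_l\max_kG^s_{kl}(w),\qquad\Psi_-(w)^s=\max_k\min_lG^s_{kl}(w).
\]
They are monotone, commute with addition of constants and are $1$-Lipschitz. Moreover,
\begin{equation}\label{order}
\Psi_-(w)^{ij}\le\Psi_0(w)^{ij}\le\Psi_+(w)^{ij}\le\max_k\{w^{kj}-C(i,k)\}.
\end{equation}

\begin{lem}\label{basic}
(i) $\Psi$ maps $\R^S$ into $K$ and is the identity on $K$. In particular $K\ne\emptyset$.

(ii) Let $w\in K$, $s=(i,j)$, $k\in A^s(w)$ and $l\in B^s(w)$. Then $G^s_{kl}(w)=w^s$, and $(k,l)$ is in the cluster of $s$. Hence $\Phi_w(z)^s$ depends only on the restriction of $z$ to that cluster.

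(iii) Assume {\rm[H4]}. If a regime is entered by a tight switch of one player, every switch of the same player out of that regime has slack at least $\kappa$.
\end{lem}

\begin{proof}
(i) By [H3], $G^{i'j}(w)-C(i,i')\le G^{ij}(w)\le G^{ij'}(w)+\chi(j,j')$ entrywise. Thus $\Psi(w)\in K$. If $w\in K$, then $(i,j)$ is a saddle point of $G^{ij}(w)$, with entry $w^{ij}$.

(ii) We have $w^s=w^{kj}-C(i,k)\le G^s_{kl}(w)\le w^{il}+\chi(j,l)=w^s$. So equality holds throughout, and $l\in B^{kj}(w)$.

(iii) If $(i,j)\to(k,j)$ is tight and $k'\ne k$, then
\[
w^{kj}-w^{k'j}+C(k,k')=w^{ij}-w^{k'j}+C(i,k)+C(k,k')\ge C(i,k)+C(k,k')-C(i,k')\ge\kappa .
\]
Only the constraints of player I were used. The case of player II is symmetric.
\end{proof}

The next lemma compares the full game with the game restricted to tight switches. A player can deter all other switches of the opponent by staying with a small probability.

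\begin{lem}\label{key}
Let $w,v\in K$ and $e\in\R^S$. Let $\gamma>0$ be a lower bound for the positive slacks of $w$. If $\ell:=|v-w|+|e|\le\gamma/4$, then
\[
\big|\Psi(v+e)-w-\Phi_w(v-w+e)\big|\le8|e|\ell/\gamma .
\]
\end{lem}

\begin{proof}
For $\Psi_\pm$ the left side is zero. Indeed, a perturbation of $w$ of size at most $\gamma/4$ cannot make a non-tight switch optimal, either in the inner or in the outer optimization.

For $\Psi_0$, fix $s=(i,j)$ and write $G=G^s(v+e)$, $A=A^s(w)$, $B=B^s(w)$. By Lemma \ref{basic}(ii), the restriction of $G$ to $A\times B$ has value $\mu=w^s+\Phi_{w,0}(v-w+e)^s$, and $|\mu-w^s|\le\ell$. Let $\pi$ be an optimal mixed column of this restriction. Let $\pi'$ play $j$ with probability $\delta=4|e|/\gamma\le1$ and follow $\pi$ otherwise.

If $k\in A$, then $G(k,\pi)\le\mu$ and $G_{kj}\le w^s+\ell\le\mu+2\ell$. Thus $G(k,\pi')\le\mu+2\delta\ell$.

Let $k\notin A$. Since $v\in K$, we have $G_{kl}\le G_{il}+2|e|$ for all $l$. As $i\in A$, this gives $G(k,\pi)\le\mu+2|e|$. Also $G_{kj}\le w^s-\gamma+\ell\le\mu-\gamma/2$. Thus $G(k,\pi')\le\mu+2|e|-\delta\gamma/2=\mu$.

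It follows that $\val G\le\mu+8|e|\ell/\gamma$. The lower bound is symmetric.
\end{proof}

Taking $v=w$ gives
\begin{equation}\label{deriv}
\Psi(w+tz)=w+t\Phi_w(z)+O(t^2)\qquad(t\downarrow0).
\end{equation}
For $\Psi_0$ the first order term is an instance of Mills' formula \cite{M}.

\begin{lem}\label{mono}
Let $u,v\in K$ and let $S^*$ be the set of regimes at which $u-v$ is largest. Then
\[
\Phi_u(z)^s-\Phi_v(z')^s\le\max_{S^*}(z-z')\qquad(s\in S^*,\ z,z'\in\R^S).
\]
\end{lem}

\begin{proof}
For small $t>0$ we have $u+tz\le v+tz'+\max_S(u-v)+t\max_{S^*}(z-z')$. Apply $\Psi$, take the component $s$, and use \eqref{deriv}.
\end{proof}

The existence of $H$ also follows from the theorem of Bewley and Kohlberg \cite{BK}. We give a direct proof because we need the approximate correctors in (ii). They are analogous to Kohlberg's invariant half-lines \cite{K}.

\begin{pro}\label{cell}
Let $w\in K$ and $g\in\R^S$.

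(i) The limit $H=H(w,g)$ exists, and $H^s$ depends on $g$ only through its restriction to the cluster of $s$.

(ii) For all small $t>0$ we have $w+tH\in K$ and
\begin{equation}\label{corr}
\inf_{z\in\R^S}\big|\Phi_{w+tH}(z+g)-z-H\big|=0 .
\end{equation}

(iii) With $u,v,S^*$ as in Lemma \ref{mono},
\begin{equation}\label{Hmono}
H^s(u,g)-H^s(v,g')\le\max_{S^*}(g-g')\qquad(s\in S^*).
\end{equation}
In particular $H(w,\cdot)$ is monotone and $1$-Lipschitz.
\end{pro}

\begin{proof}
The cone $T=\{y:w+ty\in K\text{ for small }t>0\}$ is closed, since $K$ is a polyhedron. By Lemma \ref{basic}(i) and \eqref{deriv}, $\Phi_w$ maps into $T$. Let $H$ be the limit of $y_\lambda$ along some sequence $\lambda\to0$. Then $y_\lambda,H\in T$.

For small $t>0$, a switch is tight for $w+tH$ exactly when it is tight for $w$ and $H$ has the same value at its two ends. Hence $\Phi'=\Phi_{w+tH}$ does not depend on $t$, and Lemma \ref{basic}(ii) gives $\Phi'(z-H)=\Phi'(z)-H$ for all $z$. The positive slacks of $w+tH$ are at least $\gamma't$, with $\gamma'>0$ independent of $t$.

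Let $y\in T$ and $|y-H|+|e|\le\gamma'/4$. Apply Lemma \ref{key} with $w+tH$, $w+ty$, $te$ and $\gamma't$ in place of $w$, $v$, $e$ and $\gamma$. Divide by $t$ and let $t\to0$. By \eqref{deriv},
\[
\big|\Phi_w(y+e)-H-\Phi'(y-H+e)\big|\le\frac8{\gamma'}|e|\big(|y-H|+|e|\big).
\]
Now take $y=y_\lambda$ and $e=\lambda(g-y_\lambda)$. Then $\Phi_w(y+e)=y_\lambda$, and the right side is $o(\lambda)$ along the sequence. With $z_\lambda=(y_\lambda-H)/\lambda$ we obtain $z_\lambda-\Phi'(z_\lambda+g-y_\lambda)\to0$. Since $y_\lambda\to H$, this proves \eqref{corr} for every accumulation point $H$.

Let $H'$ be another accumulation point, and put $u=w+tH$, $v=w+tH'$. Then $S^*$ is the set where $H-H'$ is largest. Choose $z,z'$ which make the respective norms in \eqref{corr} at most $\varepsilon$, and let $s$ maximize $z-z'$ over $S^*$. Lemma \ref{mono} gives
\[
(z-z')^s+(H-H')^s-2\varepsilon\le\Phi_u(z+g)^s-\Phi_v(z'+g)^s\le(z-z')^s .
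\]
Hence $H\le H'$, and likewise $H'\le H$. The limit therefore exists. Equation \eqref{res} splits over clusters by Lemma \ref{basic}(ii), which completes the proof of (i) and (ii).

Finally let $y_\lambda,y'_\lambda$ solve \eqref{res} for $(u,g)$ and $(v,g')$, and put $a=\max_{S^*}(y_\lambda-y'_\lambda)$. Lemma \ref{mono} gives $a\le\lambda\max_{S^*}(g-g')+(1-\lambda)a$. This yields (iii).
\end{proof}

We shall use the following standard consequences of [H1] and \eqref{lyap}. They hold uniformly over the regime processes and locally uniformly in the initial point. On bounded time intervals, $\sup_t|X_t|$ has moments of all orders, and $X$ is Lipschitz in its initial point in $L^2$. The processes $e^{-\rho t}\jp{X_t}^p$ and $e^{-\rho t}\jp{X_t}^{p'}$ are supermartingales. Finally $\E\sup_{t\le h}|X_t-x|^8=O(h^4)$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{tail}
\E\big[\jp{X_h}^p\ind_{\{|X_h-x|\ge\delta\}}\big]=O(h^2)\qquad\text{for each }\delta>0 .
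\end{equation}
Let $X^{s,x}$ be the state started at $x$ and kept in regime $s$. For $U\in\mathcal C$ define
\[
(P_hU)^s(x)=\E\Big[\int_0^he^{-rt}f^s(X^{s,x}_t)\,dt+e^{-rh}U^s(X_h^{s,x})\Big].
\]
The dynamic programming principle takes the form introduced by Shapley \cite{Sh}.

\begin{theo}\label{dpp}
The game with step $h$ has a value in mixed strategies. Each player has an optimal strategy depending only on the current state and regime. Each of $V_{h,0},V_{h,+},V_{h,-}$ is the unique solution in $\mathcal C$ of the corresponding equation
\begin{equation}\label{scheme}
V_h(x)=\Psi\big(P_hV_h(x)\big).
\end{equation}
Moreover $V_h$ takes values in $K$, and $\sup_{h\le1}\|V_h\|<\infty$.
\end{theo}

\begin{proof}
By the estimates above, $\Psi\circ P_h$ maps $\mathcal C$ into itself and is a contraction with factor $e^{-(r-\rho)h}$. Let $U_h$ be its fixed point, which is $K$-valued. For a fixed $w_0\in K$ we have $\|\Psi(P_hw_0)-w_0\|\le\|P_hw_0-w_0\|\le ch$. Thus $\|U_h-w_0\|\le ch/(1-e^{-(r-\rho)h})$, which is bounded.

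Consider $\Psi_0$. At time $nh$, in regime $s$, let player I use a Borel selection of the optimal mixed rows of $G^s(P_hU_h(X_{nh}))$. Against any strategy of II, the payoff accumulated on $[0,nh)$ plus $e^{-rnh}U_h^{\xi_{nh-}\eta_{nh-}}(X_{nh})$ is a submartingale in $n$. The last term tends to zero in $L^1$. So I guarantees at least $U_h$, and in the same way II guarantees at most $U_h$.

For $\Psi_+$, a minimizing column guarantees at most $U_h$. Against a pure strategy of II, player I can compute the next column from the history and choose a best row, and so obtains at least $U_h$. The case of $\Psi_-$ is symmetric.
\end{proof}

\begin{lem}\label{cons}
Along a sequence $h\to0$, let $U_h$ be bounded in $\mathcal C$, $x_h\to x_0$ and $a_h\to a\in\R$. Let $\varphi\in C^2$, and suppose that $U_h^s\le a_h+\varphi$ on a fixed ball centered at $x_0$. Then
\[
(P_hU_h)^s(x_h)\le a_h+\varphi(x_h)+h\big[\A^s\varphi+f^s-r(a+\varphi)\big](x_0)+o(h).
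\]
\end{lem}

\begin{proof}
We may take $\varphi$ compactly supported. By \eqref{tail}, $\E U_h^s(X_h^{s,x_h})\le a_h+\E\varphi(X_h^{s,x_h})+o(h)$. Apply It\^o's formula to $e^{-rt}(a_h+\varphi(X^{s,x_h}_t))$ and use the continuity of the coefficients.
\end{proof}

\section{Isaacs' system and the effective system}

Define, componentwise,
\[
\overline u(x)=\limsup_{h\to0,\ x'\to x}V_h(x'),\qquad\underline u(x)=\liminf_{h\to0,\ x'\to x}V_h(x').
\]
These maps belong to $\mathcal G$ and take values in $K$. They are upper and lower semicontinuous, respectively.

\begin{theo}\label{visc}
The map $\overline u$ is a subsolution of {\rm(E)} and satisfies \eqref{sub}. The map $\underline u$ is a supersolution of {\rm(E)} and satisfies \eqref{super}.
\end{theo}

\begin{proof}
By symmetry it suffices to consider $\overline u$.

\medskip
\noindent{\bf Step 1. The effective system.} Let $x_0,w,Q,q,Y$ be as in Definition \ref{defE}. Put $g=F(x_0,w,q,Y)$ and $H=H(w,g)$, and suppose that $c:=\min_QH<0$. This inequality persists if we add a small positive multiple of the identity to $Y$. We may therefore assume that $\overline u^s-\varphi$ has a strict local maximum at $x_0$ for every $s\in Q$, where
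\[
\varphi(x)=q\cdot(x-x_0)+\tfrac12Y(x-x_0)\cdot(x-x_0).
\]
Let $Q_0=\{s\in Q:H^s=c\}$. Choose $a$ so large that $H-c+a>0$ outside $Q$, and set
\[
\hat w=w+t\big(H-c+a\ind_{S\setminus Q}\big).
\]
The vector $-c+a\ind_{S\setminus Q}$ is constant on each cluster of $w$. So we can fix a small $t>0$ for which $\hat w$ lies in $K$ and has the same tight switches as $w+tH$. By \eqref{corr} there is $z\in\R^S$ with
\begin{equation}\label{neg}
\Phi_{\hat w}(z+g)^s\le z^s+c/2\qquad(s\in Q_0).
\end{equation}

We have $\hat w\ge w$, with equality exactly on $Q_0$. Hence, for a small closed ball $\mathcal B$ centered at $x_0$, the function $(x,s)\mapsto\overline u^s(x)-\hat w^s-\varphi(x)$ is nonpositive on $\mathcal B\times S$ and vanishes exactly on $\{x_0\}\times Q_0$. Let
\[
m_h=\max_{(x,s)\in\mathcal B\times S}\big(V_h^s(x)-\hat w^s-hz^s-\varphi(x)\big)
\]
be attained at $(x_h,s_h)$. Along a sequence $h\to0$ realizing the upper limit at one point of $\{x_0\}\times Q_0$, we have $\liminf m_h\ge0$. By the definition of $\overline u$, along a subsequence we then have $m_h\to0$, $x_h\to x_0$, and $s_h=s$ for a fixed $s\in Q_0$.

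Apply Lemma \ref{cons} to every component. Since $F(x_0,\hat w,q,Y)\le g$,
\[
P_hV_h(x_h)\le\hat w+h(z+g)+m_h+\varphi(x_h)+o(h).
\]
Apply $\Psi$ and take the component $s$. By \eqref{scheme} and \eqref{deriv},
\[
\hat w^s+hz^s=V_h^s(x_h)-m_h-\varphi(x_h)\le\hat w^s+h\Phi_{\hat w}(z+g)^s+o(h).
\]
This contradicts \eqref{neg}.

\medskip
\noindent{\bf Step 2. Condition \eqref{sub}.} Let $s=(i,j)$ and $\overline u^s(x_0)>M^s[\overline u](x_0)$. It suffices to consider $\varphi\in C^2$ such that $\overline u^s-\varphi$ has a strict local maximum, equal to $0$, at $x_0$. Along a sequence $h\to0$, the maximum $m_h$ of $V_h^s-\varphi$ over a small closed ball is attained at $x_h\to x_0$, and $m_h\to0$.

Lemma \ref{cons} with constant test functions gives $\limsup P_hV_h(x_h)\le\overline u(x_0)$. Thus, for small $h$ and $k\ne i$, we have $(P_hV_h)^{kj}(x_h)-C(i,k)<V_h^s(x_h)$. By \eqref{order} and \eqref{scheme}, $V_h^s(x_h)\le(P_hV_h)^s(x_h)$. Lemma \ref{cons} now yields $(\A^s\varphi+f^s-r\varphi)(x_0)\ge0$.
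\end{proof}

The next lemma goes from the Isaacs systems to the effective ones.

\begin{lem}\label{link}
Assume {\rm[H4]}.

(i) Every continuous viscosity solution of \eqref{Q1} or \eqref{Q2} takes values in $K$.

(ii) An upper semicontinuous $K$-valued map satisfying \eqref{sub} is a subsolution of $(\mathrm E_+)$. A lower semicontinuous $K$-valued map satisfying \eqref{super} is a supersolution of $(\mathrm E_-)$.
\end{lem}

\begin{proof}
(i) Let $u$ solve \eqref{Q1}; the other case is symmetric. Superjets and subjets exist on dense sets. By continuity, $u^s\le N^s[u]$ everywhere, and $u^s\ge M^s[u]$ wherever $u^s<N^s[u]$. Suppose that $u^{ij}=u^{il}+\chi(j,l)$ at some point, with $l\ne j$. The computation in Lemma \ref{basic}(iii) gives $u^{il}<N^{il}[u]$ there. Hence, for all $k$,
\[
u^{ij}\ge u^{kl}-C(i,k)+\chi(j,l)\ge u^{kj}-C(i,k).
\]

(ii) Let $u$ satisfy \eqref{sub}, take $x,w,Q,q,Y$ as in Definition \ref{defE}, and put $g=F(x,w,q,Y)$. If $s=(i,j)\in Q$ and $A^s(w)=\{i\}$, then $u^s(x)=w^s>M^s[w]\ge M^s[u](x)$. Therefore
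\begin{equation}\label{sign}
g^{ij}\ge0\quad\text{whenever }(i,j)\in Q\text{ and }A^{ij}(w)=\{i\}.
\end{equation}
By Lemma \ref{basic}(iii), for each $(i,l)\in Q$ there is $k\in A^{il}(w)$ with $A^{kl}(w)=\{k\}$, hence with $g^{kl}\ge0$. Equation \eqref{res} for $\Phi_{w,+}$ then gives $\min_Qy_\lambda\ge(1-\lambda)\min_Qy_\lambda$. So $H_+(w,g)\ge0$ on $Q$. The second assertion is symmetric.
\end{proof}

\section{Uniqueness of the solution and existence of the value}

The Hamiltonian $H$ is discontinuous in $w$. We therefore apply \eqref{Hmono} at points where all regularized components are twice differentiable, and pass to the limit only after $H$ has been eliminated.

We use two classical facts \cite[Theorem A.2 and Lemma A.3]{CIL}. A semiconvex function has a second order Taylor expansion almost everywhere (Alexandrov). If a locally semiconvex function has a strict local maximum at a point, then for every $\delta>0$ the following set has positive measure (Jensen): the points within distance $\delta$ at which some perturbation of the function by a linear form of norm at most $\delta$ has a local maximum.

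For $\alpha>0$, $u$ bounded above and $v$ bounded below, put
\[
u_\alpha^s(x)=\sup_{x'}\Big\{u^s(x')-\frac\alpha2|x-x'|^2\Big\},\qquad v_\alpha^s(y)=\inf_{y'}\Big\{v^s(y')+\frac\alpha2|y-y'|^2\Big\}.
\]
These functions are semiconvex and semiconcave, respectively. If $u,v$ are $K$-valued, so are $u_\alpha,v_\alpha$.

\begin{lem}\label{ae}
Let $u$ be a subsolution of {\rm(E)} which is bounded above. For almost every $x$, the derivatives $q^s=Du_\alpha^s(x)$ and $Y^s=D^2u_\alpha^s(x)$ exist in the Taylor sense for all $s$. Moreover, with $x^s=x+q^s/\alpha$,
\[
u^s(x^s)=u_\alpha^s(x)+\frac{|q^s|^2}{2\alpha},\qquad H\Big(u_\alpha(x),\big(F^s(x^s,u(x^s),q^s,Y^s)\big)_{s\in S}\Big)\ge0 .
\]
For a supersolution $v$ which is bounded below, the corresponding statement holds with $y^s=y-q^s/\alpha$, $v^s(y^s)=v_\alpha^s(y)-|q^s|^2/(2\alpha)$ and $H\le0$.
\end{lem}

\begin{proof}
Suppose that a function has a second order expansion at a density point of its zero set. Then the expansion is zero, since otherwise the function would not vanish near that point in some open cone. Apply this to the finitely many slacks of $u_\alpha$. By the theorems of Alexandrov and Lebesgue, for almost every $x$ all pairs $(q^s,Y^s)$ exist and are constant on each cluster of $u_\alpha(x)$.

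Fix such an $x$ and a cluster $Q$, with common pair $(q,Y)$. For $s\in Q$, let $x'$ attain the supremum defining $u_\alpha^s(x)$. The function $u^s(x')-\frac\alpha2|\cdot-x'|^2$ touches $u_\alpha^s$ from below at $x$. So $x'=x+q/\alpha$, which does not depend on $s\in Q$. For every $s\in S$ and $\zeta\in\R^m$,
\[
u^s(x'+\zeta)\le u_\alpha^s(x+\zeta)+|q|^2/(2\alpha),
\]
with equality if $s\in Q$ and $\zeta=0$. Hence $(q,Y)\in J^{2,+}u^s(x')$ for $s\in Q$. Also, $w=u_\alpha(x)+|q|^2/(2\alpha)$ satisfies $u(x')\le w$ with equality on $Q$, and it has the same tight switches as $u_\alpha(x)$. Definition \ref{defE} and Proposition \ref{cell}(i) give the required inequality on $Q$. The proof for $v$ is symmetric.
\end{proof}

\begin{theo}\label{comp}
Assume {\rm[H1]--[H3]}. If $u\in\mathcal G$ is a subsolution and $v\in\mathcal G$ is a supersolution of {\rm(E)}, then $u\le v$.
\end{theo}

\begin{proof}
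{\bf Step 1. Localization.} For $\varepsilon>0$, the maps $u-\varepsilon\jp{x}^{p'}$ and $v+\varepsilon\jp{x}^{p'}$ are again a subsolution and a supersolution. This follows from \eqref{lyap} and the monotonicity of $H(w,\cdot)$, because adding a scalar does not change the tight switches. It suffices to compare these maps. So we drop the requirement $u,v\in\mathcal G$ and assume instead that $u^s\to-\infty$ and $v^s\to+\infty$ at infinity. Suppose that
\[
\mu:=\max_{x,s}\big(u^s(x)-v^s(x)\big)>0 .
\]

\noindent{\bf Step 2. Elimination of $H$.} Fix $\alpha>0$. The semiconvex function
\[
\Theta(x,y)=\max_s\big(u_\alpha^s(x)-v_\alpha^s(y)\big)-\frac\alpha2|x-y|^2
\]
tends to $-\infty$ at infinity. It attains its maximum at some $(\hat x,\hat y)$, and $\Theta(\hat x,\hat y)\ge\mu$. By Jensen's lemma there are points $(x_n,y_n)\to(\hat x,\hat y)$ and linear forms $\ell_n\to0$ such that
\[
\Theta(x,y)-|x-\hat x|^4-|y-\hat y|^4+\ell_n(x,y)
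\]
has a local maximum at $(x_n,y_n)$, and the conclusions of Lemma \ref{ae} hold at $x_n$ for $u$ and at $y_n$ for $v$. Write these conclusions as
\[
H(u_\alpha(x_n),g_n)\ge0\ge H(v_\alpha(y_n),g_n').
\]
By \eqref{Hmono}, there is a regime $s$ which maximizes $u_\alpha(x_n)-v_\alpha(y_n)$ and satisfies $(g_n-g_n')^s\ge0$. Along a subsequence, $s$ does not depend on $n$. Let $(q_n,Y_n)$ and $(q_n',Y_n')$ be the derivatives of $u_\alpha^s$ at $x_n$ and of $v_\alpha^s$ at $y_n$. With $x_n'=x_n+q_n/\alpha$ and $y_n'=y_n-q_n'/\alpha$, we have
\begin{equation}\label{FF}
F^s(x_n',u(x_n'),q_n,Y_n)\ge F^s(y_n',v(y_n'),q_n',Y_n').
\end{equation}

\noindent{\bf Step 3. Passage to the limit.} The point $(x_n,y_n)$ remains a local maximum if the maximum over regimes in $\Theta$ is replaced by its term $s$. Therefore $q_n,q_n'\to\alpha(\hat x-\hat y)$, and for all $\zeta,\zeta'\in\R^m$,
\begin{equation}\label{mat}
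Y_n\zeta\cdot\zeta-Y_n'\zeta'\cdot\zeta'\le\alpha|\zeta-\zeta'|^2+o(1)(|\zeta|^2+|\zeta'|^2).
\end{equation}
In particular $x_n'\to\bar x:=2\hat x-\hat y$ and $y_n'\to\bar y:=2\hat y-\hat x$, so that $\bar x-\bar y=3(\hat x-\hat y)$. By semicontinuity and Lemma \ref{ae},
\begin{equation}\label{gap}
u^s(\bar x)-v^s(\bar y)\ge\lim_n\big(u^s(x_n')-v^s(y_n')\big)=\Theta(\hat x,\hat y)+\frac{3\alpha}2|\hat x-\hat y|^2\ge\mu+\frac\alpha6|\bar x-\bar y|^2 .
\end{equation}
Apply \eqref{mat} to the columns of $\sigma^s(x_n')$ and $\sigma^s(y_n')$, and let $n\to\infty$ in \eqref{FF}. We obtain
\begin{equation}\label{last}
r\mu\le\Big(\frac L3+\frac{L^2}2\Big)\alpha|\bar x-\bar y|^2+|f^s(\bar x)-f^s(\bar y)|.
\end{equation}
Now let $\alpha\to\infty$. By \eqref{gap}, the points $\bar x,\bar y$ stay in a compact set and $|\bar x-\bar y|\to0$. Semicontinuity gives $\limsup(u^s(\bar x)-v^s(\bar y))\le\mu$. Using \eqref{gap} again, $\alpha|\bar x-\bar y|^2\to0$. Then \eqref{last} gives $r\mu\le0$, a contradiction.
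\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
Assume {\rm[H1]--[H3]}. The switching game has a value in mixed strategies: as $h\to0$, $V_{h,0}$ converges locally uniformly to a map $V_0\in\mathcal C$, which is the unique solution of $(\mathrm E_0)$ in $\mathcal C$.

Likewise, $V_{h,\pm}$ converges locally uniformly to the unique solution $V_\pm\in\mathcal C$ of $(\mathrm E_\pm)$. We have $V_-\le V_0\le V_+$, and all three maps are viscosity solutions of both \eqref{Q1} and \eqref{Q2}.
\end{theo}

\begin{proof}
In each case, Theorems \ref{visc} and \ref{comp} give $\overline u\le\underline u$. The two half-relaxed limits are therefore equal and continuous, and the convergence is locally uniform. By Theorem \ref{visc}, the limit solves (E) and satisfies \eqref{sub} and \eqref{super}. Uniqueness follows from Theorem \ref{comp}. The ordering follows from \eqref{order} by iterating the monotone contractions in \eqref{scheme}.
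\end{proof}

\begin{rem}\label{classical}
If $U\in\mathcal C$ is of class $C^2$ and satisfies (E) pointwise, it is the solution in Theorem \ref{main}. Indeed, let $x,w,Q,q,Y$ be a subsolution test. For small $\delta>0$, the vector $w'=w+\delta\ind_{S\setminus Q}$ lies in $K$ and has the same tight switches as $w$, and $U(x)-w'$ is largest exactly on $Q$. On $Q$ we have $(\A^sU^s+f^s-rU^s)(x)\le F^s(x,w,q,Y)$. So \eqref{Hmono} gives the subsolution inequality. The supersolution inequality is symmetric.
\end{rem}

\begin{cor}\label{extr}
Assume also {\rm[H4]}. Every viscosity solution $U\in\mathcal C$ of \eqref{Q1} or \eqref{Q2} satisfies $V_-\le U\le V_+$.
\end{cor}

\begin{proof}
Combine Lemma \ref{link} and Theorem \ref{comp}.
\end{proof}

\begin{cor}\label{isaacs}
Assume also {\rm[H4]}. Suppose that for every $w\in K$, every directed cycle of switches tight for $w$, and all $x,q,Y$,
\begin{equation}\label{loop}
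\max_{s\in S_{\rm I}}F^s(x,w,q,Y)\ge\min_{s\in S_{\rm II}}F^s(x,w,q,Y),
\end{equation}
where $S_{\rm I}$ and $S_{\rm II}$ are the sets of regimes which the cycle leaves by a switch of player I and of player II. Then $V_-=V_0=V_+$, and this is the only solution of \eqref{Q1} or \eqref{Q2} in $\mathcal C$. This applies in particular under {\rm[H5]}.
\end{cor}

\begin{proof}
We show that $V_+$ is a subsolution of $(\mathrm E_-)$. Theorem \ref{comp} and Corollary \ref{extr} then give the result. Take a test $x,w,Q,q,Y$ and put $g=F(x,w,q,Y)$, so that \eqref{sign} holds.

By Lemma \ref{basic}(iii), the players alternate along any cycle of tight switches in $Q$, and player I has no tight switch out of $S_{\rm II}$. So $g\ge0$ on $S_{\rm II}$, and by \eqref{loop}, $g^s\ge0$ for some $s\in S_{\rm I}$. Delete from the tight switches in $Q$ those of player I which start where $g\ge0$. The remaining directed graph has no cycle. Let $n(s)$ be the length of its longest path starting at $s$.

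We prove by induction on $n(s)$ that the solution of \eqref{res} for $\Phi_{w,-}$ satisfies $y_\lambda^s\ge-\lambda|g|\,n(s)$. Let $s=(i,j)\in Q$. If $g^s\ge0$, take $k=i$. Otherwise take $k\in A^s(w)\setminus\{i\}$, which exists by \eqref{sign}. For some $l\in B^{kj}(w)$,
\[
y_\lambda^s\ge\lambda g^{kl}+(1-\lambda)y_\lambda^{kl}.
\]
If $(k,l)=s$, then $y_\lambda^s\ge g^s\ge0$. Otherwise $n(k,l)\le n(s)-1$, and the induction hypothesis gives the bound. Hence $H_-(w,g)\ge0$ on $Q$.

Under [H5] there is no cycle of tight switches, because summing the slacks along a simple one would give a free loop.
\end{proof}

\section{A verification theorem}

In this section we assume [H1]--[H4] and return to the Elliott--Kalton game. Put $D^s=V_+^s-M^s[V_+]\ge0$. For $R>|x|$, let $\theta=R\wedge\inf\{t:|X_t|\ge R\}$. Define $\alpha_R$ by the following rule. At any time $t<\theta$ at which $D^{\xi_{t-}\eta_t}(X_t)=0$, player I switches to the smallest index attaining $M^{\xi_{t-}\eta_t}[V_+](X_t)$. From time $\theta$ on, player I does not switch. This is a localized form of the usual hitting rule, used in \cite{EM,HMM}.

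\begin{theo}\label{verif}
We have $V_{\rm I}=V_+$ and $V_{\rm II}=V_-$. Thus the Elliott--Kalton game has a value if and only if \eqref{Q1} has a unique solution in $\mathcal C$, and that value is then $V_0$. Moreover, $\alpha_R$ is a nonanticipative strategy and, with $c$ independent of $x$ and $R$,
\begin{equation}\label{eps}
\inf_\eta J^s(x,\alpha_R(\eta),\eta)\ge V_+^s(x)-c\big(e^{-(r-\rho)R}\jp{x}^p+\jp{R}^{p-p'}\jp{x}^{p'}\big).
\end{equation}
The symmetric statement holds for player II and $V_-$.
\end{theo}

\begin{proof}
By symmetry and Corollary \ref{extr}, it suffices to treat player I. Let $c_0$ be the largest absolute value of a cost. By [H3], the costs of any number of consecutive switches of one player add up to at least $-c_0$. Summation by parts shows that the discounted costs paid by that player from a time $\tau$ on are at least $-c_0e^{-r\tau}$.

\medskip
\noindent{\bf Step 1. Admissibility of $\alpha_R$.} Fix a control $\eta$. Construct the switching times $\tau_1,\tau_2,\dots$ of player I and the state successively. With the mode $k$ of I frozen, $t\mapsto D^{k\eta_t}(X_t)$ is right-continuous, so each finite hitting time is attained. Just after a switch of I we have $D\ge\kappa$, by Lemma \ref{basic}(iii).

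By uniform continuity of $D$ on $\{|x|\le R\}$, there is $\delta>0$ with the following property. If $\tau_{n+1}<\theta$, then either II switches in $(\tau_n,\tau_{n+1}]$ or $|X_{\tau_{n+1}}-X_{\tau_n}|\ge\delta$. The coefficients are bounded before $\theta\le R$. So It\^o's isometry bounds $\E\sum_{n\le N}|X_{\tau_{n+1}\wedge\theta}-X_{\tau_n\wedge\theta}|^2$ independently of $N$. The number of switches of II on $[0,R]$ is integrable, and hence so is the number of switches of I. Thus $\alpha_R(\eta)$ is a control. Nonanticipativity follows from the construction and pathwise uniqueness.

\medskip
\noindent{\bf Step 2. Proof of \eqref{eps}.} List $0$ and the switching times of both players in increasing order, and truncate them at $\theta$. Let $\tau\le\tau'$ be consecutive terms, and let $s$ be the regime at $\tau$. Then $D^s(X_t)>0$ on $[\tau,\tau')$. We claim that
\begin{equation}\label{subm}
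\E\big[e^{-r\tau}V_+^s(X_\tau)\big]\le\E\Big[\int_\tau^{\tau'}e^{-rt}f^s(X_t)\,dt+e^{-r\tau'}V_+^s(X_{\tau'})\Big].
\end{equation}
Put $\tau^\varepsilon=\tau'\wedge\inf\{t\ge\tau:D^s(X_t)\le\varepsilon\}$. Both $V_{h,+}$ and $P_hV_{h,+}$ converge locally uniformly to $V_+$. By \eqref{order} and \eqref{scheme}, for small $h$ we therefore have $V_{h,+}^s\le(P_hV_{h,+})^s$ on $\{|x|\le R,\ D^s\ge\varepsilon\}$. Continue the diffusion from time $\tau$ in regime $s$, and apply this inequality at the times $\tau+nh<\tau^\varepsilon$. By the strong Markov property, summation gives \eqref{subm} for this diffusion and for $V_{h,+}$, with $\tau'$ replaced by the first time $\tau+nh\ge\tau^\varepsilon$. Let $h\to0$ and then $\varepsilon\to0$. Since $\tau^\varepsilon\uparrow\tau'$, dominated convergence proves the claim.

At a switching time $t<\theta$, the constraint of player II and the definition of $\alpha_R$ give
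\[
V_+^{\xi_{t-}\eta_{t-}}(X_t)\le V_+^{\xi_{t-}\eta_t}(X_t)+\chi(\eta_{t-},\eta_t)=V_+^{\xi_t\eta_t}(X_t)+\chi(\eta_{t-},\eta_t)-C(\xi_{t-},\xi_t).
\]
Discount these inequalities and add them to \eqref{subm} over all intervals. This is allowed since the number of switches is integrable. We find that $V_+^s(x)$, for the initial regime $s$, is at most the expected payoff on $[0,\theta)$ plus $c\,\E[e^{-r\theta}\jp{X_\theta}^p]$. The expected payoff on $[\theta,\infty)$ is at least $-c\,\E[e^{-r\theta}\jp{X_\theta}^p]$, by \eqref{lyap} and the bound on the costs of II. Finally, distinguishing $\theta=R$ from $\theta<R$,
\[
\E[e^{-r\theta}\jp{X_\theta}^p]\le e^{-(r-\rho)R}\jp{x}^p+\jp{R}^{p-p'}\jp{x}^{p'}.
\]
This proves \eqref{eps}, and $V_{\rm I}\ge V_+$ follows as $R\to\infty$.

\medskip
\noindent{\bf Step 3. Restricting player II to a grid.} For $U\in\mathcal C$ let
\[
(\widehat P_hU)^{ij}(x)=\sup_\xi\E\Big[\int_0^he^{-rt}f^{\xi_tj}(X_t)\,dt-\sum_{0\le t<h}e^{-rt}C(\xi_{t-},\xi_t)+e^{-rh}U^{\xi_{h-}j}(X_h)\Big],
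\]
where $\xi_{0-}=i$ and $\eta\equiv j$. The estimates of Section 3.2 are uniform in $\xi$, and the cost term does not depend on $x$. So $\widehat P_h$ is a contraction of $\mathcal C$ with factor $e^{-(r-\rho)h}$. Let $U_h\in\mathcal C$ solve
\begin{equation}\label{hat}
U_h^{ij}=\min_l\big\{\chi(j,l)+(\widehat P_hU_h)^{il}\big\}.
\end{equation}
By [H3], $(\widehat P_hU)^{ij}\ge(\widehat P_hU)^{kj}-C(i,k)$, and it follows that $U_h$ is $K$-valued. For $w_0\in K$, each jump of $w_0^{\xi_tj}$ is at most the cost paid for it. Thus $\|\widehat P_hw_0-w_0\|\le ch$, and $\sup_h\|U_h\|<\infty$ as in Theorem \ref{dpp}.

Given a strategy $\alpha$, construct $\eta$ by induction on the intervals $[nh,(n+1)h)$. Once $\eta$ is known on $[0,nh)$, nonanticipativity determines $\xi=\alpha(\eta)$ on $[0,nh)$, and hence $X_{nh}$. On the next interval, let $\eta$ be the smallest minimizer in \eqref{hat} at $(\xi_{nh-},\eta_{nh-},X_{nh})$. This defines a control.

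Conditionally on $\mathcal F_{nh}$, the shifted process $\xi$ is almost surely a control for the shifted Brownian motion, and the shifted state solves the corresponding equation. This is the pseudo-Markov property \cite{CTT}. Hence the payoff on $[0,nh)$ plus $e^{-rnh}U_h^{\xi_{nh-}\eta_{nh-}}(X_{nh})$ is a supermartingale. Letting $n\to\infty$ gives $V_{\rm I}\le U_h$.

\medskip
\noindent{\bf Step 4. The limit of $U_h$.} Let $u$ be the upper half-relaxed limit of $U_h$. We show that $u$ satisfies \eqref{sub}. Lemma \ref{link} and Theorem \ref{comp} will then give $V_{\rm I}\le u\le V_+$.

Let $s=(i,j)$ and $u^s(x_0)>M^s[u](x_0)$. Let $\varphi\in C^2$ have compact support, and suppose that $u^s-\varphi$ has a strict local maximum, equal to $0$, at $x_0$. Take $x_h\to x_0$ and $m_h\to0$ as in Step 2 of Theorem \ref{visc}. Fix $0<\varepsilon<\min\{\kappa,u^s(x_0)-M^s[u](x_0)\}$. Put $a_i=0$, and $a_k=C(i,k)-\varepsilon$ for $k\ne i$. On a fixed small ball around $x_0$, for small $h$,
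\[
U_h^{kj}\le\varphi+m_h+a_k\qquad(k\in\mathcal I),
\]
with equality for $k=i$ at $x_h$. By [H4], $a_{k'}-a_k-C(k,k')\le0$ for all $k,k'$, and this quantity equals $-\varepsilon$ when $k=i\ne k'$.

Let $\xi$ be a control starting from $i$, and let $\pi$ be the probability that it switches on $[0,h)$. Use \eqref{tail} and apply It\^o's formula to $e^{-rt}(\varphi(X_t)+m_h+a_{\xi_t})$. The expectation in the definition of $(\widehat P_hU_h)^s(x_h)$ is then at most
\[
U_h^s(x_h)+h(\A^s\varphi+f^s-r\varphi)(x_0)+(ch-\varepsilon e^{-rh})\pi+o(h),
\]
uniformly in $\xi$. Here $ch\pi$ accounts for the time spent outside regime $s$, and $-\varepsilon e^{-rh}\pi$ comes from the first switch. For small $h$ the coefficient of $\pi$ is negative. Since $U_h^s\le(\widehat P_hU_h)^s$, we obtain $(\A^s\varphi+f^s-r\varphi)(x_0)\ge0$.
\end{proof}

\section{Examples}

\noindent{\bf Three distinct values.} Let $\mathcal I=\mathcal J=\{1,2\}$, $m=d=1$ and $r\ge1$. Every switch costs $1$, and
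\[
b^{ij}=0,\qquad\sigma^{ij}=\sqrt2\,\ind_{\{i\ne j\}},\qquad f^{ij}(x)=\cos x+(r+2)\ind_{\{i\ne j\}}.
\]
Assumptions [H1]--[H4] hold. For $a\in[0,1]$ define
\[
U_a^{ij}(x)=\frac{2a}r+\frac{\cos x}{r+a}+\ind_{\{i\ne j\}},\qquad\Delta(x)=2-\frac{\cos x}{r+a}>0 .
\]
Then $U_a(x)\in K$, and its tight switches form the cycle $11\to21\to22\to12\to11$. Player I leaves the diagonal and player II returns to it. The vector $g=(\A^sU_a^s+f^s-rU_a^s)_s$ equals $g_d=-a\Delta\le0$ on the diagonal and $g_o=(1-a)\Delta\ge0$ off it. By \eqref{sub} and \eqref{super}, every $U_a$ solves both Isaacs systems.

Equation \eqref{res} is solved by the constant $g_o$ for $\Phi_{w,+}$ and by the constant $g_d$ for $\Phi_{w,-}$. For $\Phi_{w,0}$ its solution takes the values
\[
\frac{g_o+(1-\lambda)g_d}{2-\lambda}\ \text{ on the diagonal},\qquad\frac{g_d+(1-\lambda)g_o}{2-\lambda}\ \text{ off it}.
\]
Thus $H_-=-a\Delta$, $H_0=(\frac12-a)\Delta$ and $H_+=(1-a)\Delta$. Remark \ref{classical} and Theorem \ref{verif} give
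\[
V_{\rm II}=V_-=U_0\ <\ V_0=U_{1/2}\ <\ V_+=V_{\rm I}=U_1 .
\]
There is no Elliott--Kalton value, however large $r$ is. The mixed value is governed by the generator averaged around the loop, and it differs from $(V_-+V_+)/2$.

\medskip
\noindent{\bf Zero costs.} If $C=\chi=0$, then $K$ consists of the constant vectors and every switch is tight. Every continuous map with equal components solves \eqref{Q1} and \eqref{Q2}. On the other hand $H_0(w,g)=\val(g^{ij})$, so $(\mathrm E_0)$ becomes
\[
rV=\val\big(\A^{ij}V+f^{ij}\big)_{i,j}
\]
in the usual viscosity sense. This is the stationary form, for finite action sets, of the equation in \cite{BLQ}.

\medskip
\noindent{\bf The numerical examples of El Asri and Mazid.} In \cite[Section 7]{EM} the data are $b^s(x)=0.01x$, $\sigma^s(x)=0.2x$, $r=0.15$ and $(f^{11},f^{12},f^{21},f^{22})=(5x,x,-x,-4x)$. The four choices of $(C(1,2),C(2,1),\chi(1,2),\chi(2,1))$ are
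\[
(2,5,2,5),\qquad(5,-1,2,2),\qquad(2,2,-1,5),\qquad(4,-2,-1,3).
\]
Assumptions [H1]--[H4] hold with $p=1$, since $\A^s\jp{x}\le0.03\jp{x}$. In each case $C(1,2)+C(2,1)=\chi(1,2)+\chi(2,1)$, so [H5] fails.

The dynamics do not depend on the regime. If \eqref{loop} failed, both switches $(i,j)\to(k,j)$ of player I in the cycle would therefore satisfy $f^{kj}(x)-f^{ij}(x)>rC(i,k)$. For the cycle $11\to21\to22\to12\to11$ this means $-6x>rC(1,2)$ and $5x>rC(2,1)$, which forces $5C(1,2)+6C(2,1)<0$. The reverse cycle similarly forces $6C(1,2)+5C(2,1)<0$. Neither inequality holds in any of the four cases. By Corollary \ref{isaacs} and Theorem \ref{verif}, each of these games has an Elliott--Kalton value. It equals $V_0$ and is the unique viscosity solution of the Isaacs systems with linear growth.

\end{document}
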